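\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\hr}{\mathcal{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\U}{\mathfrak{U}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Computable Compression of Unknown Pure States\\ and Quantum Kolmogorov Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short program for a classical string can be computed from the string and an upper
bound on its Kolmogorov complexity. We ask whether the same is true for an unknown pure
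state of $n$ qubits whose quantum Kolmogorov complexity is at most $k$, where
$\log n=o(k)$ and $k\le n/3$. Encoder and decoder have unlimited time and may halt at
random times.

We show that the answer is no, and we determine the optimal worst-case fidelity among
all computable schemes that save at least $7\log k$ qubits. With one copy of the state,
it is $(1+o(1))\,\pi^2/(k\ln 2)^2$, and this is attained with $k+O(\log k)$ qubits.
With a fixed number $m\ge2$ of copies, of which one has to be recovered, it is
$m/(m+1)+o(1)$, and this is attained with $2k+O(\log k)$ qubits. Thus, a second copy
raises the limiting fidelity from $0$ to $2/3$. Moreover, for every $\eps>0$, a number of
copies depending only on $\eps$ suffices for fidelity $1-\eps$ and length $(1+\eps)k$
once $k$ is large.

Our proofs are based on the images of the halting spaces of a strongly universal quantum
Turing machine. These images can be enumerated, but unlike the halting spaces themselves,
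they need not be orthogonal.
\end{abstract}

\section{Introduction}
Kolmogorov complexity is often described as the ultimate limit of data compression. For
classical strings, this can be taken literally. If we are given a string $x$ and the
promise that $C(x)\le k$, then we can run all programs of length at most $k$ in parallel,
and keep the first one that prints $x$ (cf.~\cite{LV}). If slightly longer code words and
a small probability of error are allowed, then the encoder can even work in polynomial
time~\cite{BZ}.

Berthiaume, van Dam and Laplante~\cite{BDL} defined the quantum Kolmogorov complexity
$QC(\psi)$ as the least number of qubits from which a quantum Turing machine (QTM) can
produce the state $\psi$. M\"uller~\cite{Mue} constructed a strongly universal QTM $\U$
and showed that $QC$ is machine-independent up to an additive constant.

In this paper, we ask whether this machine can be run backwards: {\em given an unknown
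state $\psi$ and the promise that $QC(\psi)\le k$, can a machine turn $\psi$ into a short
program for $\psi$?} To our knowledge, this question has not been studied before. It is
relevant for an application proposed in~\cite{Mue}, the analysis of a fully quantum
Maxwell's demon, since the classical demon compresses its memory before erasing
it~\cite{Zurek}.

\subsection{Halting Spaces and their Images}
The construction in~\cite{Mue} rests on the fact that the inputs on which a QTM halts at
time $t$ form a subspace, and that these {\em halting spaces} are mutually orthogonal.
Every program thus has a classical part, which names the halting space, and a quantum
part, which is a vector in it. Orthogonality means that the classical part can be read
from the program without disturbing it.

An encoder has to read the classical part from the {\em output} instead, and outputs that
belong to different halting times need not be orthogonal. Here is an informal example.
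Suppose that some scheme compresses all simple states almost perfectly. On input
$|0^n\rangle$, encoding and decoding are then almost surely finished at some time $T$. By
simulation, we can find $T$, and also a string $x$ which the decoder is very unlikely to
print within time $T$ on any code word. Hence
\[
   \psi=\tfrac1{\sqrt2}\left(|0^n\rangle+|x\rangle\right)
\]
is a simple state, too. On this input, the scheme is finished at time $T$ with probability
at least about $1/2$, and then its output is almost orthogonal to $|x\rangle$. The fidelity
is at most about $3/4$, which is a contradiction.

It is well known that a superposition of different halting times can destroy
coherence~\cite{Myers}. The example shows that every computable compression scheme runs
into this effect on some simple input. We shall compute how much fidelity survives.

\subsection{Different Notions of Quantum Compression}
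Schumacher~\cite{Sch} showed that a known source can be compressed to its entropy. Jozsa
et al.~\cite{JHHH} removed the need to know more than a bound on the entropy, and Hayashi
and Matsumoto~\cite{HM} removed the need for the bound as well. For ergodic sources, the
entropy rate equals the complexity rate~\cite{Brudno}. These results concern states that
are typical for a source, while we consider all states of low complexity at once.

The known limitations of quantum compression are information-theoretic. For example,
lossless variable-length coding of unknown states fails because measuring the length
disturbs the code word~\cite{BF}. No such limitation applies to our problem. The length is
fixed in advance, errors are allowed, and all $n$-qubit states with $QC(\psi)\le k$ are
close to a single subspace of dimension $2^{k+O(\log k)}$ (Lemma~\ref{LemOutput}). If
encoder and decoder had an oracle for the halting problem, they could compute this
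subspace and achieve fidelity $1-o(1)$ with $k+O(\log k)$ qubits. Our bounds therefore
need both ingredients: the states are quantum, and the machines are computable.

\subsection{Main Theorems}
An {\em $m$-copy scheme} consists of an encoder and a decoder which both know $n$ and $k$.
The encoder receives $m$ copies of a pure $n$-qubit state $\psi$ and outputs at most
$L(n,k)$ qubits. From these, the decoder tries to produce one copy of $\psi$. Both machines
may halt at random times or not at all. The {\em fidelity} $F(n,k)$ is the infimum, over
all such $\psi$ with $QC(\psi)\le k$, of the probability that both machines halt and the
output passes a test for $\psi$. Formal definitions are given in
Section~\ref{SecFramework}. We assume $8\le k\le n$ throughout, and $\log=\log_2$.

\begin{theorem}[Compression of a Single Copy]
\label{Main1}\mbox{}
\begin{itemize}
\item[(a)] There is a $1$-copy scheme with $L(n,k)=k+O(\log k)$ and
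\[
   F(n,k)\ge\left(1-O\Big(\frac1{\log k}\Big)\right)\left(\frac{\pi}{k\ln2}\right)^2 .
\]
\item[(b)] For every $1$-copy scheme, there is a constant $c$ such that
\[
   F(n,k)\le\left(\frac{\pi}{(k-c\log n)\ln2}\right)^2
\]
whenever $k>c\log n$ and $L(n,k)\le n-7\log k$.
\end{itemize}
\end{theorem}

\begin{theorem}[Compression from Several Copies]
\label{Main2}
Fix $m\ge2$.
\begin{itemize}
\item[(a)] There is an $m$-copy scheme with $L(n,k)=2k+O(\log k)$ and
\[
   F(n,k)\ge\frac m{m+1}-\frac4k-\frac{m+1}{k^3}.
\]
\item[(b)] For every $m$-copy scheme, there is a constant $c$ such that
\[
   F(n,k)\le\frac m{m+1}+c\,\sqrt{\frac{\log k}k}
\]
whenever $k>c\log n$ and $L(n,k)\le n-7\log k$.
\end{itemize}
\end{theorem}

In both theorems, (a) and (b) match asymptotically if $\log n=o(k)$ and $k\le n/3$. In this
range, allowing code words of almost the full length $n$ does not improve the asymptotic
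fidelity. Our last theorem shows that fidelity close to $1$ and length close to $k$ can
be reached together, with a number of copies that is independent of $n$ and $k$.

\begin{theorem}[Almost Shortest Programs from Constantly Many Copies]
\label{Main3}
Fix $r,g\in\N$ and let $m:=rg+1$. There is an $m$-copy scheme with
\[
   L(n,k)=\Big(1+\frac1r\Big)k+O(\log k),\qquad
   F(n,k)\ge1-\frac{2(1+\ln r)}g-\frac{m+1}{k^3}.
\]
\end{theorem}

\subsection{Ideas of Proof}
By simulating $\U$, the encoder obtains orthonormal vectors $e_0,e_1,\ldots,e_{N-1}$ whose
span almost contains every promised state. They appear one after the other, and the encoder
never learns that the list is complete. It may therefore not wait for the projector onto
the final span. Instead, it performs a weak measurement whenever a new vector appears. The
fidelity is large if the projector onto {\em every} initial segment of the list is a
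combination of the available Kraus operators with small coefficients.

This amounts to factorizing a triangular all-ones matrix of size about $2^k$. The cost of
such a factorization is logarithmic in the size~\cite{KP}, and the sharp value
$\frac1\pi\ln 2^k$ is familiar from other problems. We borrow three ideas from there. The
factorization by the coefficients of $(1-x)^{-1/2}$ has been used for quantum ordered
search~\cite{CL} and for differentially private counting~\cite{FHU}. Applying such a
factorization recursively along a tree, which in our case keeps the code words short, is
done in~\cite{DMPST}. The harmonic weights and the use of Hilbert's inequality in our
converse follow H{\o}yer, Neerbek and Shi~\cite{HNS}.

For Theorem~\ref{Main1}(b), we repeat the example above for almost $2^k$ stages. In each
stage, we choose new directions which the decoder has hardly used so far, superpose them
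with old directions, and wait until the scheme has dealt with the resulting states. It has
to do so, because these states have short descriptions. To obtain the sharp constant, we
show that polynomially many states per stage suffice.

With $m\ge2$ copies, think of each copy as carrying an index of the list. The encoder
sacrifices the copy with the largest index to find out when to stop, and keeps another one.
It loses the part of $\psi$ beyond that index, which has expected weight $1/(m+1)$ if
$\psi$ is spread over many indices. For Theorem~\ref{Main3}, the encoder repeats such a
measurement $r$ times, each time restarting the list at the point where it last stopped.
One of the $r$ resulting segments is always cheap to describe.

\section{Mathematical Framework and Formalism}
\label{SecFramework}
Let $\hr_n:=(\C^2)^{\otimes n}$ and $\hr_{\le n}:=\bigoplus_{l=0}^n\hr_l$, so that
$\dim\hr_{\le n}<2^{n+1}$. When a unit vector $\psi$ is the argument of a quantum
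operation, it stands for $|\psi\rangle\langle\psi|$. A vector is {\em algebraic} if its
coordinates are algebraic numbers. Algorithms can do exact linear algebra with such
vectors, including orthonormalization and spectral decomposition.

\subsection{Quantum Kolmogorov Complexity}
We use the QTMs of Bernstein and Vazirani~\cite{BV} with the conventions of~\cite{Mue},
where the operation that reads the output track is taken to be computable. The output
$M(\sigma)$ is defined if $M$ {\em halts exactly} on the input $\sigma$, that is, if the
control is in the final state with probability one at some time and with probability zero
at all earlier times. With the strongly universal QTM $\U$ of~\cite[Thm.~I.2]{Mue}, set
\[
   QC(\psi):=\min\left\{\ell(\sigma)\ \Big|\
   \big\|\,\U(\sigma,j)-|\psi\rangle\langle\psi|\,\big\|_{\rm Tr}<\tfrac1j
   \ \mbox{ for every }j\in\N\right\}.
\]
Here, $\ell(\sigma)$ is the least $l$ such that the density operator $\sigma$ is supported
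on $\hr_{\le l}$, the pair $(\sigma,j)$ is encoded by prefixing a self-delimiting code of
$j$, and $\|\cdot\|_{\rm Tr}$ is the trace distance. The set of promised states is
\[
   S(n,k):=\{\psi\in\hr_n\mid \|\psi\|=1,\ QC(\psi)\le k\}.
\]
The cited theorem states that for every QTM $M$, the complexity $QC$ exceeds the
corresponding complexity with respect to $M$ by at most a constant. A QTM can run a
classical algorithm and then prepare a given algebraic unit vector to any
accuracy~\cite{BV}. Hence, if a fixed algorithm outputs an algebraic unit vector $\psi_p$
on input $p\in\{0,1\}^*$, then
\begin{equation}
   QC(\psi_p)\le\ell(p)+O(1).
   \label{EqClassical}
\end{equation}
The algorithm need not halt on other inputs. Our upper bounds on the fidelity use no
property of $QC$ other than~(\ref{EqClassical}).

\subsection{Compression Schemes}
\begin{definition}[Semicomputable Operation]
A {\em semicomputable operation} is a sequence $(\Lambda_t)_{t\in\N}$ of completely
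positive maps between two fixed matrix algebras, with uniformly computable matrix entries,
such that $\Lambda:=\sum_t\Lambda_t$ does not increase the trace. We write
$\Lambda^T:=\sum_{t\le T}\Lambda_t$, so that $\Lambda^0=0$.
\end{definition}

Suppose that a QTM is {\em monitored}, i.e. that we measure after every step whether it has
halted~\cite{Ozawa}. Fix an input space and a target space of the form $\hr_l$ or
$\hr_{\le l}$. Let $\Lambda_t(\omega)$ be the unnormalized output in the event that halting
is first observed at time $t$, where an output found outside the target space is replaced
by a fixed basis state. This is a semicomputable operation, since only finitely many
configurations can be reached in $t$ steps. If the QTM halts exactly on $\omega$ at time
$t$, then monitoring has no effect, and $\Tr\Lambda_t(\omega)=1$.

Conversely, a monitored QTM can carry out every semicomputable operation up to any error
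$\eps>0$. Indeed, the operators
$C_t:=\big(\idn-(1-\frac\eps2)(\Lambda^t)^*(\idn)\big)^{1/2}$ are computable and
invertible. In round $t$, apply the instrument that halts with
$(1-\frac\eps2)\Lambda_t(C_{t-1}^{-1}\,\cdot\,C_{t-1}^{-1})$ and continues with the Kraus
operator $C_tC_{t-1}^{-1}$. By~\cite[Sec.~6]{BV}, this can be done within
$\eps2^{-t-1}$. We may thus work with semicomputable operations directly.

\begin{definition}[Compression Scheme]
An {\em $m$-copy scheme} is an algorithm which, given $n$ and $k$, specifies an integer
$L=L(n,k)$ and two semicomputable operations, $\Enc$ from $\hr_n^{\otimes m}$ to
$\hr_{\le L}$ and $\Dec$ from $\hr_{\le L}$ to $\hr_n$. We set
\[
   f(\psi):=\langle\psi|\,\Dec\circ\Enc(\psi^{\otimes m})\,|\psi\rangle,\qquad
   F(n,k):=\inf_{\psi\in S(n,k)}f(\psi),
\]
with $F(n,k):=1$ if $S(n,k)$ is empty.
\end{definition}

The trace distance of two pure states is at most the norm distance of their vectors.
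Replacing the $m$ inputs and the test one after the other, we get
\begin{equation}
   |f(\psi)-f(\varphi)|\le(m+1)\,\|\psi-\varphi\|
   \qquad\mbox{for all unit vectors }\psi,\varphi\in\hr_n.
   \label{EqCont}
\end{equation}

\section{Construction of the Compression Schemes}
\label{SecConstruction}
\subsection{Approximate Output Spaces}
We first approximate the images of the halting spaces of $\U$. The use of large
eigenvalues for this purpose is similar to arguments of G\'acs~\cite{Gacs}. In this
section, $D:=2^{k+4}k^6$.

\begin{lemma}[Output Spaces]
\label{LemOutput}
There is an algorithm which, given $n$ and $k$, enumerates algebraic orthonormal bases of
nonzero subspaces $W_1,W_2,\ldots\subset\hr_n$ such that $\sum_t\dim W_t<D$, and such that
every $\psi\in S(n,k)$ is within distance $k^{-3}$ of a unit vector in some $W_t$.
\end{lemma}
{\bf Proof.} Let $j:=8k^6$ and $\eta:=1/j$. Let $(\Phi_t)$ be the semicomputable operation
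from $\hr_{\le k}$ to $\hr_n$ that is obtained by monitoring $\U(\cdot,j)$, and set
$B_t:=\Phi_t(\idn)$. Then $\sum_t\Tr B_t<2^{k+1}$. Compute an algebraic Hermitian matrix
$\tilde B_t$ with $\|\tilde B_t-B_t\|\le\eta$, and let $W_t$ be the span of its
eigenvectors with eigenvalues larger than $2\eta$. As a quadratic form, $B_t\ge\eta$ on
$W_t$ and $B_t\le3\eta$ on $W_t^\perp$. In particular,
$\sum_t\dim W_t\le\sum_t\Tr B_t/\eta<D$.

Let $\psi\in S(n,k)$, let $\sigma$ be a shortest program for $\psi$, and let $t$ be the
halting time of $\U$ on $(\sigma,j)$. For two density operators, the operator norm of the
difference is at most the trace distance. Restricting to $\hr_n$, we get
\[
   |\psi\rangle\langle\psi|\le\Phi_t(\sigma)+\eta\idn\le B_t+\eta\idn .
\]
If $\chi$ is the component of $\psi$ in $W_t^\perp$, then
$\|\chi\|^4=|\langle\chi|\psi\rangle|^2\le4\eta\|\chi\|^2$. The squared distance between
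$\psi$ and its normalized projection onto $W_t$ is thus
$2-2\sqrt{1-\|\chi\|^2}\le2\|\chi\|^2\le k^{-6}$. Finally, omit the zero spaces and
renumber the others.\qed

Due to~(\ref{EqCont}), we may assume for the rest of this section that $\psi$ is a unit
vector in some $W_\tau$, if we subtract $(m+1)k^{-3}$ from the fidelity in the end.
Applying the Gram-Schmidt procedure to the bases as they appear, we enumerate an
orthonormal basis $e_0,\ldots,e_{N-1}$ of $\sum_tW_t$. Here $N<D$, but the value of $N$ is
not available to the machines.

All our code words have the same form as the programs in~\cite{Mue}. The classical part
names a subspace $V$ which is spanned by vectors that have already been enumerated. The
quantum part is a state on $V$, mapped isometrically to at least
$\lceil\log\dim V\rceil$ qubits. The decoder reads the classical part, repeats the
enumeration until it knows $V$, and inverts the isometry. It is thus sufficient to describe
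the encoders.

\subsection{A Scheme for a Single Copy}
{\bf Proof of Theorem~\ref{Main1}(a).} Let $a_v:=4^{-v}\binom{2v}v$. Since
$\sum_va_vx^v=(1-x)^{-1/2}$, we have
\begin{equation}
   \sum_{v=0}^ua_va_{u-v}=1\qquad\mbox{for every }u\ge0.
   \label{EqConv}
\end{equation}
Let $h$ be the least integer with $k^h\ge D$, and let $\gamma:=h\sum_{v<k}a_v^2$. Wallis'
inequality $a_v^2\le1/(\pi v)$ for $v\ge1$ gives
\begin{equation}
   \gamma\le\Big(\frac{k+4}{\log k}+7\Big)\Big(1+\frac{1+\ln k}\pi\Big)
   =\frac{k\ln2}\pi\left(1+O\Big(\frac1{\log k}\Big)\right).
   \label{EqGamma}
\end{equation}

For $0\le l<h$ and $x\ge0$, the {\em cell} $(l,x)$ consists of the indices
$xk^l,\ldots,(x+1)k^l-1$. It is {\em complete} if the corresponding vectors $e_i$ have all
been enumerated, and then $Q_{l,x}$ denotes the projector onto their span. Write $x=yk+s$
with $0\le s<k$. As soon as the cell $(l,x)$ is complete, the encoder adds the Kraus
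operator
\[
   K_{l,x}:=\gamma^{-1/2}\sum_{i=0}^sa_{s-i}\,Q_{l,yk+i}.
\]
These operators are diagonal in the basis $(e_i)$, and every index belongs to one cell on
each of the $h$ levels. Therefore $\sum K_{l,x}^*K_{l,x}\le\idn$, and we have defined a
semicomputable operation. On outcome $(l,x)$, the code word consists of $l<h$, of
$x<k^{h-l}$, and of the resulting state in the range of $K_{l,x}$. This range has dimension
at most $k^{l+1}$, so the length is at most $\log h+(h+1)\log k+3=k+O(\log k)$. The
fidelity is $f(\psi)=\sum_{l,x}|\langle\psi|K_{l,x}|\psi\rangle|^2$.

Let $N=\sum_{l<h}N_lk^l$ be the expansion of $N$ in base $k$, and set
$y_l:=\lfloor N/k^{l+1}\rfloor$. The cells $(l,y_lk+i)$ with $l<h$ and $i<N_l$ form a
partition of $\{0,\ldots,N-1\}$. By~(\ref{EqConv}),
\[
   \sqrt\gamma\ \sum_{l<h}\ \sum_{s<N_l}a_{N_l-1-s}\,K_{l,y_lk+s}
   =\sum_{l<h}\ \sum_{i<N_l}Q_{l,y_lk+i},
\]
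and the right-hand side fixes $\psi$. The squares of the coefficients $a_{N_l-1-s}$ sum to
at most $\gamma$. Taking the expectation value in $\psi$ and using the Cauchy-Schwarz
inequality, we get $1\le\gamma^2f(\psi)$. Hence $F(n,k)\ge\gamma^{-2}-2k^{-3}$, and the
claim follows from~(\ref{EqGamma}).\qed

\subsection{Schemes for Several Copies}
{\bf Proof of Theorem~\ref{Main2}(a).} To break ties, the encoder attaches the label state
$u:=k^{-1/2}\sum_{a=0}^{k-1}|a\rangle\in\C^k$ to every copy. Set
$\tilde e_{ik+a}:=e_i\otimes|a\rangle$ and
$p_j:=|\langle\tilde e_j|\psi\otimes u\rangle|^2$. Then $p$ is a probability distribution
with $p_j\le1/k$. Let $\Pi$ be the projector onto the symmetric subspace of
$(\hr_n\otimes\C^k)^{\otimes m}$. For every tuple $y=(y_2,\ldots,y_m)$ of enumerated
indices, the encoder uses the Kraus operator
\[
   K_y:=\sqrt{\frac m{m-1}}\ \Big(\sum_{j<\max y}|\tilde e_j\rangle\langle\tilde e_j|
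   \otimes\langle\tilde e_{y_2}|\otimes\cdots\otimes\langle\tilde e_{y_m}|\Big)\,\Pi .
\]
Let $Q_i$ be the projector onto the span of the vectors
$\tilde e_{x_1}\otimes\cdots\otimes\tilde e_{x_m}$ with $x_i<\max x$. Since every tuple has
a maximal entry, $\sum_iQ_i\le(m-1)\idn$. By symmetry,
\[
   \sum_yK_y^*K_y=\frac m{m-1}\,\Pi Q_1\Pi=\frac1{m-1}\sum_{i=1}^m\Pi Q_i\Pi\le\idn .
\]
On outcome $y$, the encoder discards the remaining label. The code word consists of
$i:=\lfloor(\max y)/k\rfloor$ and of the resulting state on the span of $e_0,\ldots,e_i$.
Its length is at most $2\lceil\log D\rceil$.

Discarding the label cannot decrease the fidelity, so
\[
   f(\psi)\ge\sum_y\big|\langle\psi\otimes u|K_y|(\psi\otimes u)^{\otimes m}\rangle\big|^2
   =\frac m{m-1}\ \E\Big[\Big(\sum_{j<\max y}p_j\Big)^2\Big],
\]
where $y_2,\ldots,y_m$ are independent with distribution $p$. Generate them from
independent uniform variables on $[0,1]$ by inverting the distribution function, and let
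$U$ be the largest of these variables. The inner sum lies between $U-1/k$ and $U$, so its
square is at least $U^2-2/k$. Since $\E\,U^2=(m-1)/(m+1)$, we get
$f(\psi)\ge m/(m+1)-4/k$.\qed

{\bf Proof of Theorem~\ref{Main3}.} Set $t_0:=1$. For $l=1,\ldots,r$, the encoder does the
following with $g$ new copies. Let $P_{l,t}$ be the projector onto
$W_{t_{l-1}}+\cdots+W_t$. For $t=t_{l-1},t_{l-1}+1,\ldots$, measure $P_{l,t}$ on each of the
$g$ copies, and let $t_l$ be the first $t$ at which all answers are positive. Since
$\psi\in W_\tau$, it follows by induction that every round terminates with $t_l\le\tau$.

The projectors of one round are nested. Given the previous rounds, the probability of
$t_l\le t$ is therefore $\|P_{l,t}\psi\|^{2g}$. For
$\lambda_l:=1-\|P_{l,t_l}\psi\|^2$ and $0\le x\le1$, this implies
${\rm Prob}(\lambda_l>x)\le(1-x)^g$, and so
\begin{equation}
   \E\max_l\lambda_l\le\int_0^\infty\min\{1,re^{-gx}\}\,dx=\frac{1+\ln r}g .
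   \label{EqLoss}
\end{equation}

We now select a round whose subspace is cheap to describe. Concatenate the bases of the
$W_t$ to a list $w_1,w_2,\ldots$, such that $W_t$ occupies the positions in
$(d_{t-1},d_t]$, where $d_t:=\sum_{s\le t}\dim W_s$. The numbers
$x_l:=d_{t_r}-d_{t_l-1}$ satisfy $D>x_0\ge\cdots\ge x_r\ge1$. Hence there is some $l\ge1$
with $x_{l-1}\le D^{1/r}x_l$. Take the first such $l$, and set
\[
   q:=\lfloor\log x_l\rfloor,\qquad q':=\lceil\log x_{l-1}\rceil .
\]
The interval $(d_{t_l-1},d_{t_r}]$ consists of $x_l\ge2^q$ integers, so it contains a
multiple $y2^q$. This position belongs to some $W_{t^*}$ with $t_l\le t^*\le t_r$. Define
\[
   V:={\rm span}\{w_i\mid i\ge1,\ d_{t^*}-2^{q'}<i\le d_{t^*}\}.
\]
The decoder can compute $V$ from $(q,q',y)$. Moreover, $V$ contains the range of
$P_{l,t_l}$, because $d_{t^*}\ge d_{t_l}$ and
$d_{t^*}-d_{t_{l-1}-1}\le x_{l-1}\le2^{q'}$.

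The encoder measures the projector $P_V$ on the last copy. If the answer is positive, it
outputs $(q,q',y)$ and the resulting state, using $q'$ qubits for the latter. Since
$y<D2^{-q}$ and $q'-q\le\frac1r\log D+2$, the length is at most
$(1+\frac1r)\log D+O(\log k)$. Finally,
$f(\psi)\ge\E\|P_V\psi\|^4\ge1-2\,\E\max_l\lambda_l$, and~(\ref{EqLoss}) proves the
claim.\qed

\section{Proof of the Upper Bounds on the Fidelity}
\label{SecConverse}
In this section, we fix an arbitrary $m$-copy scheme. All algorithms and constants may
depend on it, but the constants do not depend on $n$ or $k$.

\subsection{Exact Halting}
We first explain why we allow random halting times. Call a scheme {\em exactly halting} if
for all $n,k$ and every $\psi\in S(n,k)$ there are times $t,t'$ with
$\Tr\Dec_{t'}\circ\Enc_t(\psi^{\otimes m})=1$. This holds if both machines obey the halting
condition of~\cite{BV,Mue}. For such schemes, additional copies are of no use.

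\begin{proposition}[Exactly Halting Schemes]
\label{PropExact}
For every exactly halting $m$-copy scheme, there is a constant $c$ such that
$F(n,k)<2^{L(n,k)+1-n}$ whenever $k>c\log n$.
\end{proposition}
{\bf Proof.} The positive operators $(\Dec_{t'}\circ\Enc_t)^*(\idn)$ sum to at most $\idn$,
so their eigenspaces for the eigenvalue $1$ are mutually orthogonal. Non-orthogonal states
in $S(n,k)$ therefore have the same pair $(t,t')$. For $c$ large enough, we have
$|0^n\rangle\in S(n,k)$, and we can find its pair by searching for a trace larger than
$1/2$. Let $G:=\Dec_{t'}(\idn)$. Since $\Tr G<2^{L+1}$, a further search finds an algebraic
unit vector $\psi$ with $\langle0^n|\psi\rangle\ne0$ and
$\langle\psi|G|\psi\rangle<2^{L+1-n}$. It is computed from $n$ and $k$, so
$\psi\in S(n,k)$ by~(\ref{EqClassical}) if $c$ is large enough. Thus $\psi$ has the pair
$(t,t')$, and $f(\psi)\le\langle\psi|G|\psi\rangle$.\qed

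\subsection{Unused Directions}
Return to a general scheme. Set $\Lambda:=\Dec\circ\Enc$ and
$\Lambda^T:=\Dec^T\circ\Enc^T$. The differences $\Lambda^T-\Lambda^{T-1}$ are completely
positive. Hence we can fix a countable family of Kraus operators $K$, each with a time
$\tau(K)\in\N$, such that
\[
   \Lambda^T(\omega)=\sum_{\tau(K)\le T}K\omega K^*,\qquad\sum_KK^*K\le\idn .
\]
These operators are used only in the analysis. From now on, we assume $L\le n-7\log k$ and
write $\theta:=k^{-6}$. The assumption on $L$ enters only through the next lemma.

\begin{lemma}[Unused Directions]
\label{LemFresh}
Let $M,b\in\N$ with $Mb\le2^{n-1}$. There is an algorithm which, given $n,k,b$ and times
$0=T_0\le T_1\le\cdots$, computes algebraic orthonormal bases of mutually orthogonal
$b$-dimensional subspaces $E_1,\ldots,E_M\subset\hr_n$. It computes $E_i$ without reading
the times after $T_{i-1}$, and
\begin{equation}
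   \langle v|\Lambda^{T_s}(\omega)|v\rangle\le\theta\|v\|^2
   \label{EqFresh}
\end{equation}
holds for all $0\le s<M$, all $v\in E_{s+1}\oplus\cdots\oplus E_M$ and all density
operators $\omega$.
\end{lemma}
{\bf Proof.} Let $G_T:=\Dec^T(\idn)$ and $G:=\Dec(\idn)$. Since $\Enc^T(\omega)\le\idn$, we
have $\Lambda^T(\omega)\le G_T\le G$, and $\Tr G<2^{L+1}$. Set $Z_0:=\hr_n$. Given $T_s$
with $s\ge1$, compute an algebraic Hermitian matrix within $\theta/4$ of $G_{T_s}$, and
compress it to $Z_{s-1}$. Obtain $Z_s$ from $Z_{s-1}$ by removing the eigenvectors of this
compression with eigenvalues larger than $3\theta/4$. Then $G_{T_s}\le\theta$ as a
quadratic form on $Z_s$.

The vectors removed in all steps together are orthonormal, and each of them satisfies
$\langle v|G|v\rangle\ge\theta/2$. Their number is thus at most
$2^{L+2}k^6\le2^{n+2}/k\le2^{n-1}$, and $\dim Z_s\ge2^{n-1}$ for every $s$. So we can choose
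$E_i\subset Z_{i-1}$ orthogonal to $E_1,\ldots,E_{i-1}$. Since the spaces $Z_s$ are
decreasing, (\ref{EqFresh}) follows.\qed

\subsection{A Single Copy}
{\bf Proof of Theorem~\ref{Main1}(b).} Let $d$ be an integer, to be chosen below, and set
\[
   M:=2^d,\qquad b:=k^2,\qquad R:=k^7,\qquad J:=\lfloor M/k\rfloor,\qquad
   \kappa:=d-\log k .
\]
We require $\kappa>3$ and $Mb\le2^{k-1}$. Let $H:=\sum_{v=1}^J1/v$, so that
$H\ge\ln(J+1)\ge\kappa\ln2$. From $k$ and $d$, compute the test vectors $\xi_{t,r}$ of
Lemma~\ref{LemTest} in the appendix, and a rational number $\phi$ with
\begin{equation}
   \frac1{k^2}\le\phi-\Big(1+\frac2k\Big)\frac\pi{\kappa\ln2}\le\frac2{k^2}.
   \label{EqPhi}
\end{equation}
Consider the algorithm that runs through the following stages $t=1,\ldots,M$:
\begin{itemize}
\item[(1)] Compute $E_t$ from $T_0,\ldots,T_{t-1}$ by Lemma~\ref{LemFresh}. If $t\le J$, set
$T_t:=0$ and go to the next stage.
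\item[(2)] For $i\le t$, identify the $i$-th block of $\C^M\otimes\C^b$ with $E_i$. For
$1\le r\le R$, this turns $\xi_{t,r}$ into a unit vector
$\psi_{t,r}\in E_1\oplus\cdots\oplus E_t$.
\item[(3)] Search for a time $T_t\ge T_{t-1}$ such that
$\langle\psi_{t,r}|\Lambda^{T_t}(\psi_{t,r})|\psi_{t,r}\rangle>\phi^2$ for every $r$.
\end{itemize}
If the stages before $t$ terminate, then $\psi_{t,r}$ is computed from $(n,k,d,t,r)$.
By~(\ref{EqClassical}), there is a constant $c_0\ge3$, independent of $d$, with
$QC(\psi_{t,r})\le d+c_0\log n$. Choose
\[
   d:=k-\lceil c_0\log n\rceil,\qquad c:=c_0+3 .
\]
Then $\kappa-3\ge k-c\log n>0$ and $Mb\le2^kk^2/n^3\le2^{k-1}$, as required. Moreover, every
$\psi_{t,r}$ that the algorithm produces is in $S(n,k)$.

Suppose that $F(n,k)>\phi^2$. Then every search in step (3) succeeds, so all $M$ stages
terminate. We derive a contradiction.

For $I\subset\{1,\ldots,M\}$, let $P_I$ be the projector onto $\bigoplus_{i\in I}E_i$, and
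abbreviate $P_s:=P_{\{1,\ldots,s\}}$. If $\tau(K)\le T_M$, let $s(K)$ be the stage $s$ with
$T_{s-1}<\tau(K)\le T_s$. For $\psi=\psi_{t,r}$, define two vectors, indexed by the Kraus
operators with $s(K)\le t$:
\[
   \alpha_{t,r}(K):=\langle\psi|P_{s(K)}K|\psi\rangle,\qquad
   \beta_{t,r}(K):=\langle\psi|(\idn-P_{s(K)})K|\psi\rangle .
\]
Step (3) says that $\|\alpha_{t,r}+\beta_{t,r}\|>\phi$.

We first show that $\beta_{t,r}$ is small. For $j=1,\ldots,d$, partition $\{1,\ldots,M\}$
into intervals $I$ of length $2^j$, with lower halves $I^-$ and upper halves $I^+$. For
every pair $s<i$, exactly one of all these intervals satisfies $s\in I^-$ and $i\in I^+$.
Hence $\beta_{t,r}=\sum_j\beta^{(j)}$, where
$\beta^{(j)}(K):=\langle\psi|P_{I^+}K|\psi\rangle$ if $s(K)\in I^-$ for an interval $I$ of
length $2^j$, and $\beta^{(j)}(K):=0$ otherwise. By~(\ref{EqFresh}),
\[
   \|\beta^{(j)}\|^2\le\sum_{|I|=2^j}
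   \langle\psi|P_{I^+}\,\Lambda^{T_{\max I^-}}(\psi)\,P_{I^+}|\psi\rangle
   \le\theta\sum_{|I|=2^j}\|P_{I^+}\psi\|^2\le\theta .
\]
Thus $\|\beta_{t,r}\|\le d\sqrt\theta\le k^{-2}$, and~(\ref{EqPhi}) gives
$\|\alpha_{t,r}\|>(1+2/k)\pi/H$. There are $(M-J)R\ge(1-1/k)MR$ pairs $(t,r)$, so
\begin{equation}
   \sum_{t,r}\|\alpha_{t,r}\|^2>\Big(1-\frac1k\Big)\Big(1+\frac2k\Big)^2\,
   \frac{\pi^2MR}{H^2}\ge\Big(1+\frac1k\Big)\frac{\pi^2MR}{H^2}.
   \label{EqLarge}
\end{equation}
On the other hand, we may sum over $K$ last, and apply Lemma~\ref{LemTest} to the matrix
$P_MKP_M$ with $s=s(K)$. This yields
\[
   \sum_{t,r}\|\alpha_{t,r}\|^2\le\Big(1+\frac1k\Big)\frac{\pi^2R}{H^2b}
   \sum_K\Tr(P_MK^*KP_M)\le\Big(1+\frac1k\Big)\frac{\pi^2R}{H^2b}\cdot Mb,
\]
which contradicts~(\ref{EqLarge}). Using $\kappa\le k$, we conclude that
\[
   \sqrt{F(n,k)}\le\phi\le\Big(1+\frac3k\Big)\frac\pi{\kappa\ln2}
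   \le\frac\pi{(\kappa-3)\ln2}\le\frac\pi{(k-c\log n)\ln2}.
\]
This proves the claim.\qed

\subsection{Several Copies}
{\bf Proof of Theorem~\ref{Main2}(b).} We use Lemma~\ref{LemFresh} with $b=1$ and some
$M\le k$, and denote the basis vector of $E_j$ by $e_j$. Throughout, $X$ ranges over the
subsets of $\{1,\ldots,M\}$ with $m$ elements, and $Y$ over those with $m-1$ elements. Let
$e_X\in\hr_n^{\otimes m}$ be the normalized symmetrization of $\bigotimes_{i\in X}e_i$.

This time, we choose the times $T_j$ with the help of some advice. Once $e_1,\ldots,e_j$
are defined, let $q_j\ge-1$ be the integer with
\[
   \theta q_j<\sum_{\max X=j}\Tr\Lambda(e_X)\le\theta(q_j+1).
\]
Given $q_j$, a search finds a time $T_j\ge T_{j-1}$ with
$\sum_{\max X=j}\Tr\Lambda^{T_j}(e_X)>\theta q_j$. It follows that
\begin{equation}
   \sum_{\tau(K)>T_j}\|Ke_X\|^2\le\theta\qquad\mbox{whenever }\max X=j .
   \label{EqLate}
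\end{equation}
For $z\in\{\pm1,\pm{\rm i}\}^M$, let $\psi_z:=M^{-1/2}\sum_jz_je_j$. This vector is computed
from $n$, $k$, $z$ and $q_1,\ldots,q_M$, where $q_j\le k^{m+6}$. By~(\ref{EqClassical}),
$QC(\psi_z)\le c_1(M\log k+\log n)$ for some constant $c_1\ge1$. Choose
$M:=\lfloor k/(2c_1\log k)\rfloor$. Then $\psi_z\in S(n,k)$ for every $z$, provided that
$k\ge2c_1\log n$. We may assume $M\ge m$, since the finitely many other values of $k$ are
covered by increasing $c$.

Let $z$ be uniformly distributed, and write $z^X:=\prod_{i\in X}z_i$. Omitting the terms
with a repeated index from $\psi_z^{\otimes m}$ gives the vector
\[
   \Psi_z:=\sqrt{m!/M^m}\ \sum_Xz^Xe_X,\qquad
   \|\psi_z^{\otimes m}-\Psi_z\|^2\le m^2/M .
\]
The map $\Psi\mapsto(\langle\psi_z|K|\Psi\rangle)_K$ is a contraction into $\ell^2$, and it
maps $\psi_z^{\otimes m}$ to a vector of squared norm $f(\psi_z)\ge F(n,k)$. It maps
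$\Psi_z$ to
\begin{equation}
   C\sum_X\sum_{j=1}^M\bar z_jz^X\,v(X,j),\qquad\mbox{where}\quad
   C^2:=\frac{m!}{M^{m+1}},\quad v(X,j):=\big(\langle e_j|K|e_X\rangle\big)_K .
   \label{EqExpansion}
\end{equation}
Note that $\sum_j\|v(X,j)\|^2\le1$ for every $X$. We split~(\ref{EqExpansion}) into three
parts $A_1+A_2+A_3$, and use that different characters of $z$ are orthogonal.

\begin{itemize}
\item $A_1$ contains the terms with $j\notin X$. Their characters $\bar z_jz^X$ are pairwise
different, so $\E\|A_1\|^2\le C^2\binom Mm\le1/M$.

\item $A_2$ contains the terms with $j=\max X$. Their character is $z^Y$ with
$Y=X\setminus\{j\}$. By~(\ref{EqFresh}) and~(\ref{EqLate}), the coordinates of $v(X,j)$ with
$\tau(K)\notin(T_{j-1},T_j]$ have total squared norm at most $2\theta$. These time intervals
are disjoint, so
\[
   \Big\|\sum_{j>\max Y}v(Y\cup\{j\},j)\Big\|\le\sqrt M+M\sqrt{2\theta}\le2\sqrt M
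\]
for every $Y$. Hence $\E\|A_2\|^2\le C^2\binom M{m-1}\cdot4M\le4m/M$.

\item $A_3$ contains the terms with $j\in X$ and $j<\max X$. Their character is again $z^Y$,
and now $\max Y=\max X$. For given $Y$, there are fewer than $\max Y$ such terms. By the
Cauchy-Schwarz inequality,
\[
   \E\|A_3\|^2\le C^2\sum_X\max X=C^2\,m\binom{M+1}{m+1}
   =\frac m{m+1}\cdot\frac{(M+1)M\cdots(M-m+1)}{M^{m+1}}\le\frac m{m+1}.
\]
The last step uses $m\ge2$ and $(M+1)(M-1)\le M^2$.
\end{itemize}
The triangle inequality for the norm $(\E\|\cdot\|^2)^{1/2}$ now gives
\[
   \sqrt{F(n,k)}\le\sqrt{\frac m{m+1}}+\frac{m+1+2\sqrt m}{\sqrt M}.
\]
Since $M$ is of order $k/\log k$, the claim follows.\qed

\section{Summary and Perspectives}
For classical strings, having a short program and being compressible by an algorithm are
the same property, as soon as a bound on the complexity is known. We have shown that they
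are different for pure quantum states. In the range $\log n=o(k)$, $k\le n/3$, and for
schemes that save at least $7\log k$ qubits, the limiting optimal fidelities for
$1,2,3,\ldots$ copies are
\[
   0,\quad\frac23,\quad\frac34,\quad\frac45,\quad\ldots
\]
The states that defeat a given scheme all have short {\em classical} descriptions. The
upper bounds therefore hold for every notion of quantum complexity that
satisfies~(\ref{EqClassical}) up to $O(\log n)$, for example for the finite-error
complexity $QC^\delta$ of~\cite{Mue} with fixed $\delta$.

The results also show where the halting convention matters. Exact halting is sufficient for
running programs on a universal machine~\cite{Mue}. By Proposition~\ref{PropExact} and
Theorem~\ref{Main3}, it is not sufficient for finding them, whereas random halting times and
constantly many copies are.

We do not know whether the fidelity $m/(m+1)$ can be attained with $k+o(k)$ qubits for fixed
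$m\ge2$. Theorem~\ref{Main2} uses about $2k$ qubits, and Theorem~\ref{Main3} pays for
shorter code words with additional copies. Our constructions also do not cover mixed states.
Finally, it would be interesting to know whether Theorem~\ref{Main1} has a thermodynamic
counterpart, that is, whether a computable quantum demon must spend much more work on
erasing a single state than the complexity of that state suggests.

\appendices
\section{Test Vectors}
We use two known inequalities. {\em Hilbert's inequality} \cite[Ch.~IX]{HLP} states that the
matrix $\big(1/(u+v+1)\big)_{u,v\ge0}$ has norm $\pi$ on $\ell^2$. The {\em matrix Chernoff
bound} \cite[Thm.~1.1]{Tropp} implies the following. If $X_i$ are finitely many independent
random $w\times w$ matrices with $0\le X_i\le\idn$ and $\|\sum_i\E X_i\|\le\nu$, then
\begin{equation}
   {\rm Prob}\Big(\Big\|\sum_iX_i\Big\|\ge(1+\delta)\nu\Big)\le w\,e^{-\delta^2\nu/3}
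   \qquad\mbox{for }0<\delta\le1 .
   \label{EqChernoff}
\end{equation}
(The cited theorem treats the case $\|\sum_i\E X_i\|=\nu$. The general case follows by
adding deterministic multiples of $\idn$ to the sum.)

We call $|i\rangle\otimes\C^b$ the $i$-th {\em block} of $\C^M\otimes\C^b$, and write $P_s$
for the projector onto the first $s$ blocks.

\begin{lemma}[Test Vectors]
\label{LemTest}
Let $k\ge8$, $b=k^2$, $R=k^7$, $M\ge k$ and $Mb\le2^{k-1}$. Let $J=\lfloor M/k\rfloor$ and
$H=\sum_{v=1}^J1/v$. From $k$ and $M$, one can compute algebraic unit vectors
$\xi_{t,r}\in\C^M\otimes\C^b$ for $J<t\le M$ and $1\le r\le R$, such that
$P_t\xi_{t,r}=\xi_{t,r}$ and
\begin{equation}
   \sum_{t\ge s}\sum_r\big|\langle\xi_{t,r}|P_sK|\xi_{t,r}\rangle\big|^2
   \le\Big(1+\frac1k\Big)\frac{\pi^2R}{H^2b}\,\Tr K^*K
   \label{EqTest}
\end{equation}
for every $1\le s\le M$ and every matrix $K$ on $\C^M\otimes\C^b$. All sums over $t$ are
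restricted to $J<t\le M$.
\end{lemma}
{\bf Proof.} Let $p_v:=1/((v+1)H)$ for $0\le v<J$, and $p_v:=0$ for all other integers $v$.
For a basis index $x$ in the $i$-th block, set $w_t(x):=p_{t-i}/b$. Consider the random unit
vector
\[
   \xi_t:=\sum_x\sqrt{w_t(x)}\,z_x\,|x\rangle,
\]
where the $z_x$ are independent and uniform on $\{\pm1,\pm{\rm i}\}$. The characters
$\bar z_xz_y$ with $x\ne y$ are nontrivial and pairwise different. Hence
\begin{equation}
   \E\big|\langle\xi_t|P_sK|\xi_t\rangle\big|^2\le
   \Big|\sum_{i\le s}p_{t-i}\,\zeta_i\Big|^2+\sum_{x\ne y}w_t(x)w_t(y)|K_{xy}|^2,
   \label{EqMoment}
\end{equation}
where $\zeta_i$ is the average of the diagonal entries of $K$ in the $i$-th block.

Set $\mu:=\pi^2/(H^2b)$, and sum~(\ref{EqMoment}) over $t\ge s$. With $u=t-s$ and $v=s-i$,
we have $p_{t-i}\le1/((u+v+1)H)$. By Hilbert's inequality, the first terms thus sum to at
most
\[
   \frac{\pi^2}{H^2}\sum_i|\zeta_i|^2\le\mu\sum_x|K_{xx}|^2 .
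\]
For the second terms, note that
$\sum_tw_t(x)w_t(y)\le b^{-1}\sum_tw_t(y)\le b^{-2}\le\mu$, because $H\le k$. Altogether,
\begin{equation}
   \sum_{t\ge s}\E\big|\langle\xi_t|P_sK|\xi_t\rangle\big|^2\le\mu\,\Tr K^*K .
   \label{EqMean}
\end{equation}

Now let all $\xi_{t,r}$ be independent, with $\xi_{t,r}$ distributed like $\xi_t$. Every
summand on the left-hand side of~(\ref{EqTest}) is a positive quadratic form of norm at most
$1$ on the $(Mb)^2$-dimensional space of matrices with the Hilbert-Schmidt inner product.
By~(\ref{EqMean}), we can apply~(\ref{EqChernoff}) with $\nu=R\mu\ge\pi^2k^3$ and
$\delta=1/k$. The probability that the sum has norm at least $(1+1/k)R\mu$ for some $s$ is at
most
\[
   M(Mb)^2e^{-\pi^2k/3}\le2^{3k}e^{-\pi^2k/3}<1 .
\]
So for some choice of the phases, all $M$ norms are strictly smaller than $(1+1/k)R\mu$. A
strict inequality between computable numbers can be verified in finite time, and we find
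such a choice by testing the finitely many candidates in parallel.\qed

\end{document}
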